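# On the Power of Pausing in Recurrent Neural Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural language model (RLM) can be given time to compute by letting it emit an empty symbol ε that is deleted from its output. Nowak et al. (2023) introduced such εRLMs to simulate probabilistic Turing machines. However, a network with only one empty symbol cannot flip a coin in private: its only hidden random choice is how long to pause. We determine what this restriction costs. Every efficient sampler that flips $m$ coins can be approximated by an εRLM in time $2^{O(\sqrt m)}$. If exponentially secure collision-resistant hash functions exist, this is optimal for every autoregressive architecture, while models with deterministic pauses need time $2^{\Omega(m)}$. Given also exponentially secure pseudorandom generators, an εRLM running in time $T$ can fool tests of size $T^{\Theta(\log T)}$, and in general no larger ones. Thus, in polynomial time, one empty symbol suffices to imitate every efficient sampler, but not to reproduce its distribution.

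## 1 Introduction

An autoregressive **language model** (LM) has a single source of randomness, namely the tokens that it samples. A probabilistic Turing machine (PTM), in contrast, can make random choices that never appear in its output. Simulations of PTMs by neural LMs bridge this difference with tokens that are deleted after generation. With a scratch alphabet, as in chain-of-thought reasoning, the LM simply writes down the machine's coin flips (Nowak et al., 2024).

The εRLM of Nowak et al. (2023) has just one deletable token, ε. Their construction covers the Σ-deterministic two-stack pushdown automata (Σ-2PDA), whose transitions are determined by the tokens they emit, and they ask whether general PTMs require a second empty symbol. That question places no bound on time. A machine that flips $m$ coins can always be approximated by enumerating its $2^m$ runs and computing next-symbol probabilities. In this work, we ask: *How much time does a language model lose by having only one empty symbol?*

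| Model | Cost of simulating $m$ coins | Size of tests fooled at cost $T$ |
|---|---|---|
| εRLM of constant resolution | $2^{\Theta(m)}$ | $T^{\Theta(1)}$ |
| εRLM of resolution $\rho$ | $2^{\Theta(\sqrt m+m/\rho)}$ | $T^{\Theta(\min\{\log T,\rho\})}$ |
| εRLM | $2^{\Theta(\sqrt m)}$ | $T^{\Theta(\log T)}$ |
| RLM with two empty symbols | $m^{O(1)}$ | unbounded |

*Table 1: Overview of the results, for worst-case samplers of size $m^{O(1)}$. Resolution $\rho$ means that the probability of ending a pause at any given step is zero or at least $2^{-\rho}$. The middle column is Thm. 3.2 and Cor. 4.5, and the last column is Thm. 5.1. The cost upper bounds are unconditional. The other bounds use the assumptions of §2.3.*

The answer is $2^{\Theta(\sqrt m)}$, for the following reason. In time $T$, a model can produce about $\log T$ symbols by brute force. It can also hide about $\log T$ random bits in the length of the pause before each of them. When brute force gives out, it therefore holds about $\log^2T$ private bits, and it can finish the string if this exceeds $m$ by a constant factor (§3). Conversely, if the string begins with a hash of its remainder, the model must have made all of its choices by that point (§4).

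Earlier work on efficient generation concerns models without deletable tokens. Lin et al. (2021) and Mazor et al. (2026) study LMs with efficiently computable next-symbol probabilities. Closest to us, Arnon et al. (2026), building on Vadhan and Zheng (2012), study circuits that sample the next symbol from the preceding ones. They remove $m$ bits of private state at an overhead of roughly $2^m$, and they show that $(F(x),x)$ is hard to generate from left to right when $F$ is one-way. They also gain power from randomly chosen insertion positions, which resembles our use of random pauses. We show that one deletable token lowers the overhead for an $m$-coin sampler to $2^{O(\sqrt m)}$. This covers $(F(x),x)$ even if inverting $F$ takes time $2^{\Omega(m)}$.

Pause and filler tokens have been studied as a source of additional computation (Goyal et al., 2024; Pfau et al., 2024; Merrill and Sabharwal, 2025). Our results show that they are also a source of private randomness, and that this matters in polynomial time (§5).

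Our proofs use several known ideas. That timing carries information is classical (Anantharam and Verdú, 1996). The upper bound uses two-point sampling (Chor and Goldreich, 1989) and Adleman's (1978) method of fixing random choices. The lower bound uses the rewinding argument behind inaccessible entropy (Haitner et al., 2009; Bitansky et al., 2019). Dubrov and Ishai (2006) earlier connected collision resistance to the randomness needed for sampling.

## 2 Preliminaries

We fix an alphabet $\Sigma\supseteq\{0,1\}$ and write $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $\sigma=|\overline\Sigma|$. A **symbol** is an element of $\overline\Sigma$, and a **token** is a symbol or ε. Logarithms are binary, and hidden constants may depend on $\Sigma$.

### 2.1 Recurrent Neural Language Models

**Definition 2.1** (Nowak et al., 2023). An **εRLM** $\mathcal R$ has rational parameters, a rational initial state $\mathbf h_0$, and the update rule

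$$\mathbf h_t=f(\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf r(y_t)+\mathbf b),\qquad f(x)=\min\{1,\max\{0,x\}\},$$

where $\mathbf r$ embeds tokens as vectors. The token $y_{t+1}$ is sampled from $\mathrm{sparsemax}(\mathbf E\mathbf h_t)$.

Sparsemax is the Euclidean projection onto the probability simplex, and it is computable in polynomial time (Martins and Astudillo, 2016).

We let the network read a **prompt** $w\in\{0,1\}^n$ before it generates. The case $n=0$ is the original setting. The generated tokens form the **transcript**, which ends at EOS. Deleting ε and EOS gives the **output**, whose distribution is $p_{\mathcal R}(\cdot\mid w)$. The **rate** at a step is the conditional probability that the next token is not ε.

**Definition 2.2.** On prompts of length $n$, an εRLM has **cost** $T\ge2$ if $n$, the bit length of its description, and the length of every transcript are at most $T$. It has **resolution** $\rho\in\{1,2,\dots,\infty\}$ if, at every step reached with positive probability, the rate is $0$ or at least $2^{-\rho}$.

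Real-time RLMs and models with deterministic pauses have only the rates $0$ and $1$, so they have resolution $1$. A fixed Σ-2PDA has finitely many transition weights, so the network that Nowak et al. (2023) build from it has constant resolution.

To **round** a distribution on tokens to $B$ bits, order the tokens with ε last and round each cumulative probability up to a multiple of $2^{-B}$. This moves the distribution by at most $\sigma2^{-B}$ in total variation distance $d_{\mathrm{TV}}$. Impossible tokens remain impossible, and the rate does not decrease. Hence rounding preserves resolution.

### 2.2 Samplers

**Definition 2.3.** A **sampler** with $m\ge1$ **coins** is a Boolean circuit $C$ that maps a prompt $w\in\{0,1\}^n$ and a string $r\in\{0,1\}^m$ to $C(w;r)\in\Sigma^*$. Its **size** $s\ge2$ bounds $n$, $m$, the output length, and the number of gates. We write $p_C(\cdot\mid w)$ for its output distribution when $r$ is uniform. An εRLM **δ-simulates** $C$ if

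$$d_{\mathrm{TV}}\big(p_{\mathcal R}(\cdot\mid w),\,p_C(\cdot\mid w)\big)\le\delta\quad\text{for every }w.$$

A PTM that halts within $t$ steps, at most $m$ of which involve a fair random choice, is a sampler with $m$ coins and size $(t+n)^{O(1)}$.

### 2.3 Cryptographic Assumptions

A **hash family** gives, for every $k\ge1$, a distribution on keys $z$ and functions $H_z:\{0,1\}^{2k}\to\{0,1\}^k$. The map $(z,x)\mapsto H_z(x)$ must have circuits of size polynomial in $k$. The family is **$S$-secure** if, for all large $k$, no circuit of size $S(k)$ that receives a random key finds $x\ne x'$ with $H_z(x)=H_z(x')$ with probability at least $10^{-4}$.

**Assumption H.** For some $\alpha>0$, there is a $2^{\alpha k}$-secure hash family.

**Assumption G.** For some $\alpha>0$, all large $\kappa$, and all $m\le2^{\alpha\kappa}$, there is a pseudorandom generator $\mathrm{Gen}:\{0,1\}^\kappa\to\{0,1\}^m$ of circuit size $(\kappa m)^{O(1)}$. No circuit of size $2^{\alpha\kappa}$ distinguishes its output from uniform with advantage above $2^{-\alpha\kappa}$.

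These are the usual notions of exponential security. Neither is used in §3.

## 3 An Upper Bound

We first show that a network can run any deterministic program that samples tokens (§3.1). We then give a program that collects its coins from its own pauses (§3.2).

### 3.1 Controllers

A **controller** is a deterministic Turing machine with an additional *draw* instruction. It writes down a distribution on tokens, and a token sampled from that distribution is emitted and reported back to it. It halts after EOS.

**Lemma 3.1.** For every controller that writes probabilities as finite binary expansions, there is an εRLM with the following properties.

1. Each binary string $a$ determines, in polynomial time, an initial state of $O(|a|+1)$ bits.
2. From that state, on prompt $w$, the network emits the tokens that the controller draws on input $aw$, with the same probabilities. All of its other steps have rate $0$.
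3. Simulating $t$ steps of the controller takes $O(t+|aw|)$ tokens.

See App. A for the proof, which uses the stack encoding of Siegelmann and Sontag (1992). Unlike the construction of Nowak et al. (2023), it computes probabilities in the hidden state, so they can be arbitrarily small.

### 3.2 Simulating Samplers

**Theorem 3.2.** There is one εRLM, fixed except for its initial state, with the following property. For every sampler $C$ with $m$ coins and size $s$, every $\delta\in(0,1)$, and every $\rho$, some initial state makes it δ-simulate $C$ with resolution $\rho$ and cost

$$2^{O(\sqrt m+m/\rho)}\,(s/\delta)^{O(1)}.$$

Its output always lies in the support of $p_C(\cdot\mid w)$. A randomized algorithm produces such an initial state with probability at least $1/2$ in time $(s/\delta)^{O(1)}$.

*Proof idea.* Take $\rho=\infty$. The network first emits $k\approx3\sqrt m$ symbols from an estimate of their joint distribution. There are only $2^{O(\sqrt m)}$ such prefixes, so the estimate is affordable. Each symbol is emitted in one of about $2^{\sqrt m}$ time slots, chosen uniformly and independently of the symbol.

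The slots supply $3m$ random bits that are independent of the visible text. The network now needs coins for $C$ that agree with what it has already written. It uses $2m$ of the bits to define $2^{O(\sqrt m)}$ pairwise independent candidates, and the other $m$ to choose among the candidates that produce the right prefix. It then completes the string deterministically. The full proof is in App. B.

### 3.3 Deterministic Constructions

The randomness in the last sentence of Thm. 3.2 is used once, and the resulting network serves all prompts and all samples. Removing that randomness is equivalent to a standard derandomization problem.

**Proposition 3.3.** The following are equivalent, where each time or cost bound has the form $2^{O(\sqrt m)}(s/\delta)^{O(1)}$.

1. Every unprompted sampler can be converted, deterministically and within such a time bound, into an εRLM of such a cost that δ-simulates it.
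2. The acceptance probability of a circuit with $m$ inputs and size $s$ can be approximated to within δ, deterministically and within such a time bound.

See App. B.4 for the proof.

## 4 A Lower Bound

We now show that Thm. 3.2 is optimal. The argument does not depend on the architecture.

### 4.1 Pause Samplers

**Definition 4.1.** A **pause sampler** of cost $T\ge2$ is a randomized circuit of size at most $T$ that maps a prompt and a partial transcript to the next token, using fresh coins at every step. If EOS has not appeared after $T$ tokens, the output is a failure value ⊥. Resolution is defined as before.

These are the stateless sequential samplers of Arnon et al. (2026), extended with one deletable token. They include finite-precision transformers with a pause token.

**Proposition 4.2.** For every εRLM of cost $T$ and resolution $\rho$, there is a pause sampler of cost $T^{O(1)}$ and resolution $\rho$ whose output distribution is within $0.01$ of the network's on every prompt.

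*Proof.* The parameters have a common denominator of $O(T)$ bits, and there are at most $2T$ updates. Every hidden value therefore has $O(T^2)$ bits, and the next-token distribution can be computed exactly from the prompt and transcript in time $T^{O(1)}$. Round it to $\lceil\log(100\sigma T)\rceil$ bits and sample it with fair coins. The errors of the $T$ steps sum to at most $0.01$. ∎

### 4.2 A Hard Sampler

Fix a hash family and a power of two $m$. The prompt $w=(z_1,z_2,z_4,\dots,z_m)$ contains one key for each digest length $k=1,2,4,\dots,m$. In a *random prompt*, these keys are drawn independently.

For $x\in\{0,1\}^m$, let $D_k(x)$ be its $k$-bit iterated hash (Merkle, 1989; Damgård, 1989). That is, split $x$ into $k$-bit blocks $x_1,\dots,x_{m/k}$ and set

$$d_0=0^k,\qquad d_i=H_{z_k}(d_{i-1}x_i),\qquad D_k(x)=d_{m/k}.$$

If $x\ne x'$ and $D_k(x)=D_k(x')$, then the last step at which the two computations have different inputs gives a collision of $H_{z_k}$.

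For $0\le L\le m$, define

$$C_{m,L}(w;x)=0^L\,D_1(x)\,D_2(x)\,D_4(x)\cdots D_m(x)\,x .$$

This sampler has $m$ coins and size $m^{O(1)}$. We write $C_m=C_{m,0}$; the preamble $0^L$ is needed only in §5.2. For each prompt, the output is uniform on $2^m$ strings, which we call **valid**.

### 4.3 Few Valid Outputs

The next lemma says that a model which cannot find collisions must concentrate its valid outputs on a small set.

**Lemma 4.3.** There is a constant $c$ with the following property. Consider a pause sampler of cost $T\ge m$ and resolution $\rho$. Let $k\le m$ be a power of two such that no circuit of size $T^c$ finds a collision at digest length $k$ with probability at least $10^{-4}$. Then there are sets $G_w$ with

$$|G_w|\le 2^{c\,(L+k)\min\{\log T,\rho\}}$$

such that, on a random prompt $w$, the output is valid and outside $G_w$ with probability at most $0.02$.

*Proof.* Let $\ell=L+2k-1$, so that the first $\ell$ symbols of a valid string end with $D_k(x)$. An **opening** is a partial transcript of positive probability that contains no EOS and ends at its $\ell$-th symbol. Every run with a valid output has an opening.

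*Each opening nearly determines the valid output.* Fix $w$ and an opening $\tau$. Let $q(y)$ be the probability of the output $y$ given $\tau$. Let $y_\tau$ maximize $q$ among valid strings, let $V$ be the total $q$-mass of valid strings, and put $v=V-q(y_\tau)$. Two independent continuations of $\tau$ give distinct valid strings with probability

$$\sum_{y\text{ valid}}q(y)\,\big(V-q(y)\big)\;\ge\;Vv\;\ge\;v^2 .$$

Such strings come from $x\ne x'$ with $D_k(x)=D_k(x')$, so they yield a collision.

Set $v=0$ for runs without an opening. Sampling an opening and continuing it twice takes a circuit of size $T^{O(1)}$. On a random prompt, it finds a collision with probability at least $\mathbb E[v^2]\ge\mathbb E[v]^2$. By averaging, we can fix its coins and all keys other than $z_k$ without lowering this probability. For large enough $c$, the hypothesis gives $\mathbb E[v]\le0.01$.

*There are few likely openings.* An opening is determined by its symbols and their positions, so there are at most $(\sigma T)^\ell$ openings. If $\log T\le\rho$, call all of them *typical*.

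Otherwise, call a step *live* if its rate is positive. Each live step emits a symbol with probability at least $2^{-\rho}$. The expected number of live steps up to the $\ell$-th symbol, or up to the end of the run if that comes first, is therefore at most $\ell2^\rho$. Call an opening *typical* if it has at most $100\ell2^\rho$ live steps. By Markov's inequality, an atypical opening occurs with probability at most $0.01$.

Whether a step is live depends only on $w$ and the preceding tokens, and all other steps emit ε. Given $w$, an opening is thus determined by its symbols and by which of its live steps emit them. The number of typical openings is at most

$$\sigma^\ell\binom{100\ell2^\rho}{\ell}\le(100e\sigma2^\rho)^\ell .$$

In both cases, $G_w=\{y_\tau:\tau\text{ typical}\}$ has the required size. A valid output outside $G_w$ either has an atypical opening $\tau$ or differs from $y_\tau$. This has probability at most $0.01+\mathbb E[v]\le0.02$. ∎

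**Theorem 4.4.** Under Assumption H, there is a constant $c$ with the following property. For every εRLM or pause sampler of cost $T\ge m$ and resolution $\rho$, there are sets $G_w$ with

$$|G_w|\le 2^{c\,(L+\log T)\min\{\log T,\rho\}}$$

such that, on a random prompt $w$, the output is invalid or in $G_w$ with probability at least $0.97$.

*Proof.* By Prop. 4.2, it suffices to treat pause samplers and obtain probability $0.98$. By Assumption H, the hardness hypothesis of Lemma 4.3 holds for some power of two $k=O(\log T)$. If $k\le m$, apply the lemma. Otherwise, let $G_w$ contain all $2^m<2^k$ valid strings. ∎

**Corollary 4.5.** Under Assumption H, every εRLM or pause sampler of resolution $\rho$ that $0.9$-simulates $C_m$ has cost $2^{\Omega(\sqrt m+m/\rho)}$.

*Proof.* We argue for general $L$. We have $T\ge m$, since otherwise no output is valid. The output of $C_{m,L}$ is invalid or in $G_w$ with probability at most $|G_w|2^{-m}$. Hence $|G_w|2^{-m}\ge0.07>2^{-4}$ for some $w$, and

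$$m-4\le c\,(L+\log T)\min\{\log T,\rho\}.\tag{1}$$

For $L=0$, this gives both $\log T=\Omega(\sqrt m)$ and $\log T=\Omega(m/\rho)$. ∎

**Remark 4.6.** Ordinary collision resistance, against all polynomial-size circuits, already excludes polynomial cost. Apply Lemma 4.3 with $\sqrt m\le k<2\sqrt m$. If $T=m^{O(1)}$, then $|G_w|\le2^{O(\sqrt m\log m)}=o(2^m)$.

**Remark 4.7.** For unprompted models, the bound applies to the combined time for constructing and running the network. Suppose that a randomized algorithm receives $C_m(w;\cdot)$ and, in time $T$ and with probability at least $1/2$, returns an εRLM of cost $T$ that $\tfrac12$-simulates it. Its expected distance from the target is then at most $3/4$. For each setting of its coins, constructing the network and running it for $T$ steps is, after rounding, a pause sampler of cost $T^{O(1)}$ with prompt $w$. By the proof of Thm. 4.4, the expected distance on a random $w$ is at least $0.97-2^{O(\log^2T)-m}$. Thus $T=2^{\Omega(\sqrt m)}$ under Assumption H.

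## 5 Polynomial Time

We have seen that εRLMs of polynomial cost cannot reproduce every efficiently samplable distribution. We now give two relaxations under which they succeed, while models of constant resolution still fail.

### 5.1 Passing Efficient Tests

An εRLM **$(S,\delta)$-imitates** $C$ if, for every prompt $w$, no circuit of size $S$ distinguishes a sample of $p_{\mathcal R}(\cdot\mid w)$ from a sample of $p_C(\cdot\mid w)$ with advantage above δ.

**Theorem 5.1.** Write $\lambda=\min\{\log T,\rho\}$. There are positive constants $c_0,c_1,c_2$ such that the following hold.

1. Under Assumption G, for every sampler of size $s$, every $\delta\in(0,1)$, every $\rho$, and every $T\ge(s/\delta)^{c_0}$, some εRLM of cost $T$ and resolution $\rho$ $(T^{c_1\lambda},\delta)$-imitates the sampler.
2. Under Assumption H, if $T\ge m$ and $T^{c_2\lambda}\le2^m$, then no εRLM of cost $T$ and resolution $\rho$ $(T^{c_2\lambda},0.9)$-imitates $C_m$.

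*Proof.* (1) Let $\kappa=\lceil\theta\lambda\log T\rceil$ for a small constant $\theta\in(0,1)$. If $\kappa\ge m$, let $C'=C$. Otherwise, let $C'(w;r)=C(w;\mathrm{Gen}(r))$, with seed length $\kappa$. In both cases, $C'$ has at most $\kappa$ coins and size $s^{O(1)}$.

Apply Thm. 3.2 to $C'$ with error $\delta/2$. Since $\sqrt\kappa+\kappa/\rho\le2\sqrt\theta\log T+2$, the cost is $T^{O(\sqrt\theta)}(s/\delta)^{O(1)}$. This is at most $T$ if we choose θ small and then $c_0$ large.

Increasing $c_0$ further ensures that $\kappa$ is large enough for Assumption G and that $2^{\alpha\kappa}\ge T^{\alpha\theta}\ge(2s/\delta)^2$. In particular, the generator exists. A test of size $2^{\alpha\kappa/2}$, composed with $C(w;\cdot)$, has size at most $2^{\alpha\kappa}$. It therefore distinguishes $C'$ from $C$ with advantage at most $2^{-\alpha\kappa}\le\delta/2$. Take $c_1=\alpha\theta/2$.

(2) By Thm. 4.4, for some $w$, the network's output is invalid or in $G_w$ with probability at least $0.97$, where $|G_w|\le T^{c\lambda}$. A circuit of size $T^{c\lambda}m^{O(1)}$ tests this event, and this size is at most $T^{c_2\lambda}$ for large $c_2$. If also $c_2\ge c+4$, the circuit accepts the output of $C_m$ with probability at most $T^{c\lambda}2^{-m}\le1/16$. Its advantage exceeds $0.9$. ∎

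Taking $\rho=\infty$, every polynomial-size sampler has, for each inverse-polynomial δ, one polynomial-cost imitator that passes *all* polynomial-size tests up to advantage δ. At constant resolution, every polynomial-cost imitator of $C_m$ fails some polynomial-size test.

### 5.2 Preambles

Suppose that the model may write $L$ fixed symbols before its answer. They tell the reader nothing, but each comes with a pause.

**Theorem 5.2.** Let $C$ have $m$ coins and size $s$, and let $0\le L\le m$. The sampler $0^LC$ can be δ-simulated by an εRLM of cost

$$2^{O(m/(L+\sqrt m))}(s/\delta)^{O(1)}.$$

Under Assumption H, $0.9$-simulating $C_{m,L}$ requires cost $2^{\Omega(m/(L+\sqrt m))}$. At constant resolution, it requires cost $2^{\Omega(m)}$ whenever $L=o(m)$.

*Proof.* For $L\le\sqrt m$, the upper bound is Thm. 3.2. Otherwise, emit each preamble symbol in a uniformly random one of $2^{\lceil m/L\rceil}$ slots, as in App. B.3. Use the slot numbers as the coins of $C$, and round as in that appendix.

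For the lower bound, (1) gives $m-4\le2c\max\{L\log T,\log^2T\}$, which implies the first claim. It also gives $m-4\le c\rho(L+\log T)$, which implies the second. ∎

A preamble of length $\Theta(m/\log m)$ is therefore sufficient and, in general, necessary for polynomial cost. In particular, $C_{m,\lceil m/\log m\rceil}$ has a polynomial-cost εRLM, but needs exponential cost in any network built from a fixed Σ-2PDA.

## 6 Open Questions

Our lower bound uses collision resistance, whereas one-way functions suffice against models without pauses.

**Question 6.1.** Do one-way functions alone imply that some efficient sampler has no polynomial-cost simulation by an εRLM?

Our bounds concern the hardest sampler with a given number of coins. Without pauses, next-block pseudoentropy characterizes the difficulty of each individual distribution (Vadhan and Zheng, 2012; Arnon et al., 2026).

**Question 6.2.** Is there a corresponding characterization for pause samplers?

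## 7 Discussion and Conclusion

An empty symbol gives a language model both time and private randomness, but the randomness becomes available only as visible symbols are produced. The product of $\log T$ affordable symbols and $\log T$ hidden bits per symbol explains both columns of Table 1. Used as the coins of a sampler, these bits give the cost $2^{\Theta(\sqrt m)}$. Used as a pseudorandom seed, they defeat tests of size $T^{\Theta(\log T)}$. Under our assumptions, polynomial-time εRLMs are thus stronger than the Σ-2PDA that they were designed to simulate, weaker than PTMs, and yet able to pass for PTMs before any efficient observer.

## Limitations

The lower bounds and Thm. 5.1 are conditional on cryptographic assumptions. All simulations are approximate, with cost polynomial in $1/\delta$, so polynomial cost gives inverse-polynomial rather than negligible error. For unprompted models, the lower bound counts the time needed to construct the network. The upper bound uses unbounded-precision rational arithmetic and the exact zeros of sparsemax. We make no claim that trained models use pauses in this way.

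## Ethics Statement

This work is theoretical. It shows that pause lengths can carry state that is absent from the published text, which is a reason to retain them when auditing a model.

## A Proof of Lemma 3.1

**Register programs.** A register program has finitely many instructions $q$ and registers $\mathbf v\in[0,1]^d$, including a register $v_y$ for each symbol $y$. There are three kinds of instruction.

- An *update* applies an affine map $F_q$ to $\mathbf v$. It has one outcome.
- A *test* evaluates an affine form $\varphi_q(\mathbf v)$, which must be at most $0$ (outcome 0) or at least $1$ (outcome 1).
- A *draw* emits $y$ with probability $v_y$, and ε with the remaining probability. Its outcome is the token.

For tests and draws, let $F_q$ be the identity. After instruction $q$ with outcome $o$, the program moves to an instruction $\mathrm{next}(q,o)$.

Replace the controller's tapes by binary stacks, at constant overhead. Store a stack $\gamma_1\gamma_2\cdots\gamma_j$, listed from the top, as $v=\sum_i(2\gamma_i+1)4^{-i}$. The form $4v$ tests whether the stack is non-empty, and $4v-2$ tests whether its top is 1. Pushing γ is the update $v\mapsto(v+2\gamma+1)/4$, and popping γ is its inverse.

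To load a probability $0.\beta_1\cdots\beta_B$ into $v_y$, set $v_y$ to $0$ and apply $v_y\mapsto(v_y+\beta_i)/2$ for $i=B,\dots,1$. The probability $1$ is loaded directly. Thus a register program that starts with $aw$ pushed onto the stack in register 1 simulates $t$ controller steps with $O(t+|aw|)$ instructions.

**The network.** We use one-hot embeddings and write $[y]$ for the indicator that the current input token is $y$. One neuron is constantly $1$. A first group of neurons consists of $c_q$, $v_i$, and $\pi_y$. A second group consists of $e_{q,o}$ and $u_{q,i}$.

Let $g_{q,o}$ be $1$ for an update and $[o]$ for a draw. For a test, let $g_{q,1}=\varphi_q(\mathbf v)$ and $g_{q,0}=1-\varphi_q(\mathbf v)$. Let the integer $K$ bound all $g_{q,o}$ and all coordinates of all $F_q$ on $[0,1]^d$. With primes denoting next values, the recurrence is

$$\begin{aligned}
u'_{q,i}&=f\big(F_q(\mathbf v)_i+K(c_q-1)\big), & e'_{q,o}&=f\big(g_{q,o}+K(c_q-1)\big),\\
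v'_i&=f\Big(\sum_q u_{q,i}\Big), & c'_{\hat q}&=f\Big(\sum_{\mathrm{next}(q,o)=\hat q}e_{q,o}\Big),
\end{aligned}$$

$$\pi'_y=f\Big(\sum_q u_{q,y}+\sum_{\mathrm{next}(q,o)\text{ is a draw}}e_{q,o}-1\Big).$$

The output matrix assigns $\pi_y$ to $y$ and $1-\sum_y\pi_y$ to ε. This vector lies in the simplex, so sparsemax leaves it unchanged.

Consider a state with the following properties: the second group is zero, $\mathbf c$ is the one-hot encoding of $q$, $\mathbf v$ holds the registers, and $\pi_y$ equals $v_y$ if $q$ is a draw and $0$ otherwise. The next token then has the correct distribution. After it is read, the first group is zero, $\mathbf e$ is the one-hot encoding of $(q,o)$, the neurons $u_{q,\cdot}$ hold $F_q(\mathbf v)$, and all other $u$-neurons are zero. The following token is ε with probability $1$. Reading it restores the same properties for $\mathrm{next}(q,o)$. Each instruction therefore takes two tokens.

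**Reading the prompt.** Add a dummy instruction $*$ whose successor is the first instruction. Its neurons $e_*$ and $u_{*,1}$ take part in the sums above. Add three further neurons $\iota,x_0,x_1$, and set

$$\begin{aligned}
\iota'&=f(\iota-[\varepsilon]), & x'_\gamma&=f\big(\tfrac14(x_0+x_1+2\gamma+1)+[\gamma]+\iota-2\big),\\
e'_*&=f(\iota+[\varepsilon]-1), & u'_{*,1}&=f(x_0+x_1+\iota+[\varepsilon]-2).
\end{aligned}$$

Initially, $\iota$ and the constant neuron are $1$, the neuron $x_0$ encodes the stack obtained by pushing $a$, and all other neurons are $0$. Each prompt bit is pushed onto the stack $x_0+x_1$, while both groups remain zero. The first generated token is therefore ε. It moves the stack to $u_{*,1}$, sets $e_*=1$, and sets $\iota,x_0,x_1$ to zero permanently. One more ε starts the program. ∎

## B Proofs of Theorem 3.2 and Proposition 3.3

Decreasing δ by at most a factor of two, assume that $1/\delta$ is an integer. Set

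$$\eta=\delta/5,\qquad \beta=\min\{\rho,\lceil\sqrt m\rceil\},\qquad k=\lceil3m/\beta\rceil,\qquad N=\sigma^k/\eta^2 .$$

Since $k+\beta=O(\sqrt m+m/\rho)$, it suffices to give a controller whose running time is polynomial in $s/\delta$, $N$, and $2^\beta$.

If $N>\eta2^m$, the controller can afford to enumerate all coin strings. It computes the exact next-symbol distributions and draws from them with rate $1$. Only the final step of B.3 is then needed. From now on, assume $N\le\eta2^m$.

The **head** of a string $y$ consists of the first $k$ symbols of $y\,\mathrm{EOS}\,\mathrm{EOS}\cdots$. Let $\mu_w$ be the distribution of the head of $C(w;r)$ for uniform $r$. There are at most $\sigma^k$ heads, so the Cauchy–Schwarz inequality gives

$$\sum_u\sqrt{\mu_w(u)/N}\le\sqrt{\sigma^k/N}=\eta.\tag{2}$$

Identify $\{0,1\}^m$ with the field $\mathbb F$ of order $2^m$, which can be constructed in deterministic polynomial time (Shoup, 1990). Identify $0,\dots,N-1$ with distinct field elements through their binary expansions. The **line** given by $r_0,d\in\mathbb F$ is the list $(r_0+id)_{0\le i<N}$.

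For uniform $r_0$ and $d$, the entries of the line are uniform and pairwise independent. If $A\subseteq\mathbb F$ has density $\mu$, the number $X$ of positions whose entry lies in $A$ has mean $\mu N$ and variance at most $\mu N$. Hence

$$\mathbb E\,|X-\mu N|\le\sqrt{\mu N}.\tag{3}$$

### B.1 Estimating the Head

Draw $J=(n+1)/\eta^2$ independent lines and concatenate them into the **reference list**. Let $\nu_w$ be the distribution of the head of $C(w;r)$ when $r$ is taken from a uniformly random position of this list.

**Lemma B.1.** With probability at least $1/2$, we have $d_{\mathrm{TV}}(\nu_w,\mu_w)\le2\eta$ for all $w\in\{0,1\}^n$.

*Proof.* Fix $w$. By (2) and (3), the empirical distribution of heads on a single line has expected distance at most $\eta/2$ from $\mu_w$. By convexity, $d_{\mathrm{TV}}(\nu_w,\mu_w)$ is at most the mean of $J$ independent such distances, each in $[0,1]$. By Hoeffding's inequality, this mean exceeds $2\eta$ with probability at most $e^{-2J\eta^2}\le2^{-n-1}$. A union bound over $w$ finishes the proof. ∎

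We fix such a reference list. It is described by $2mJ$ bits.

### B.2 Conditioning on the Head

Fix $w$ and a head $u$ with $\mu=\mu_w(u)>0$. Let $A$ be the set of coin strings that produce $u$. Given $3m$ bits, read them as $r_0,d\in\mathbb F$ and an integer $0\le g<2^m$.

Let $X$ be the number of positions of the line whose entry lies in $A$, and number these positions from $0$. If $X>0$, **select** the entry at the position numbered $g\bmod X$. If $X=0$, select a fixed fallback element of $A$.

**Lemma B.2.** If the $3m$ bits are uniform, the selected string is within distance $1/\sqrt{\mu N}+\eta$ of the uniform distribution on $A$.

*Proof.* For a fixed line with $X>0$, the value $g\bmod X$ is within $X2^{-m}\le\eta$ of uniform. At an additive cost of η, assume that it is uniform.

Let $A'\subseteq A$, and let $Y$ count the positions whose entry lies in $A'$. Then $|A'|/|A|=\mathbb E[Y]/(\mu N)$, and $Y=0$ whenever $X=0$. For the selected string $r$,

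$$\frac{|A'|}{|A|}-\Pr[r\in A']\;\le\;\mathbb E\Big[\mathbf 1_{X>0}\,\frac YX\Big(\frac X{\mu N}-1\Big)\Big]\;\le\;\mathbb E\Big|\frac X{\mu N}-1\Big|\;\le\;\frac1{\sqrt{\mu N}},$$

where the last step is (3). Maximizing over $A'$ gives the claim. ∎

### B.3 The Controller

The string $a$ of Lemma 3.1 is a self-delimiting description of $C$, η, β, the field, and the reference list. It has length $(s/\delta)^{O(1)}$ and is sampled in that much time. On prompt $w$, the controller runs in two phases.

**Phase 1.** For $i=1,\dots,k$, let $u_{<i}$ be the symbols emitted so far. Compute $\nu_w(\cdot\mid u_{<i})$ by evaluating $C$ on the reference list. Then go through the **slots** $j=0,\dots,2^\beta-1$. In slot $j$, draw each symbol $y$ with probability

$$\frac{\nu_w(y\mid u_{<i})}{2^\beta-j},$$

and draw ε otherwise. As soon as a symbol is drawn, record its slot $j_i$ and proceed to the next $i$, or halt if the symbol is EOS.

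The last slot has rate $1$, and every slot has rate at least $2^{-\beta}\ge2^{-\rho}$. Slot $j$ is reached with probability $(2^\beta-j)/2^\beta$. Given the past, the pair $(j_i,u_i)$ therefore equals $(j,y)$ with probability $2^{-\beta}\nu_w(y\mid u_{<i})$. It follows that the head $u$ has distribution $\nu_w$. Moreover, conditioned on any head without EOS, the slots $j_1,\dots,j_k$ form $k\beta\ge3m$ uniform bits.

**Phase 2.** Use $3m$ of these bits to select $r$ as in B.2. The fallback is the first entry of the reference list that produces $u$, which exists because $\nu_w(u)>0$. Emit the remainder of $C(w;r)$, followed by EOS.

**Error.** For a head $u$ with $\mu_w(u)>0$, let $P_u$ be $p_C(\cdot\mid w)$ conditioned on that head. Let $Q_u$ be the controller's output distribution given $u$. If $\nu_w(u)=0$, define $Q_u$ by the same rule with an arbitrary fallback in $A$.

If $u$ contains EOS, then $Q_u=P_u$ is a point mass. Otherwise, Lemma B.2 bounds their distance. By Lemma B.1 and (2),

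$$\begin{aligned}
d_{\mathrm{TV}}\Big(\sum_u\nu_w(u)Q_u,\ \sum_u\mu_w(u)P_u\Big)
&\le d_{\mathrm{TV}}(\nu_w,\mu_w)+\sum_u\mu_w(u)\,d_{\mathrm{TV}}(Q_u,P_u)\\
&\le 2\eta+\sum_u\sqrt{\mu_w(u)/N}+\eta\;\le\;4\eta .
\end{aligned}$$

Every output has the form $C(w;r)$. The controller makes at most $kJN+N+1$ evaluations of $C$, so its running time is as required.

**Rounding.** In both the enumeration case and the present one, there are at most $k2^\beta+s+1$ draws. Round each to

$$B=\big\lceil\log\big(\sigma(k2^\beta+s+1)/\eta\big)\big\rceil$$

bits. This adds at most η to the error, for a total of at most δ. It preserves the resolution and creates no new transcripts. The controller is one fixed Turing machine, so Lemma 3.1 gives one fixed network. This proves Thm. 3.2. ∎

### B.4 Proof of Proposition 3.3

(1 ⟹ 2) Regard the circuit as a sampler with a one-bit output, and convert it into an εRLM of cost $T$. The probability that the network's first symbol is 1 equals

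$$\sum_{t<T}\Pr[\text{the transcript begins with }\varepsilon^t1].$$

This sum can be computed exactly in time $T^{O(1)}$ by feeding the network only ε, as in Prop. 4.2. It is within δ of the acceptance probability.

(2 ⟹ 1) Take $\rho=\infty$. The enumeration case is already deterministic. In the other case, for each of the at most $\sigma^k$ heads $u$, compute a non-negative estimate of $\mu(u)$ to within $\eta\sigma^{-k}$. The estimates have total absolute error at most η, so normalizing them gives a distribution ν with $d_{\mathrm{TV}}(\nu,\mu)\le\eta$.

Store ν as a table in place of the reference list, and let the controller emit EOS whenever it would need a fallback. The inequality in Lemma B.2 does not depend on the fallback, and the analysis in B.3 uses ν only through its distance from μ. The resulting network therefore δ-simulates $C$. Its cost and its construction time are both $2^{O(\sqrt m)}(s/\delta)^{O(1)}$. ∎
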